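# The Price of Learning Personalized Policies One Action at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When different features matter for different actions, it is natural to select features and fit a score for each action on its own, and then to recommend the action with the highest score. This paper asks how well any such method can do when the best action is determined by a single unknown feature. With $n$ records and $d$ uniform binary features, direct search over policies has regret of order $\sqrt{(\log d)/n}$. We show that, in high dimensions, the minimax regret of methods that treat the actions separately is $(\log n)^{-3/2}$, up to powers of $\log\log n$. If the scores must shift with the rewards, as regression estimates do, it is $(\log n)^{-1}$. In that case regret $\varepsilon$ also requires retaining $\exp(\varepsilon^{-1+o(1)})$ features for some action, however large the data set. The lower bounds hold for every base learner, even in a noise-free randomized trial. The upper bounds are attained by an explicit algorithm that works from biased data.

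## 1 Introduction

A doctor needs to know which treatment is best for the current patient. This may be far easier to describe than how well each treatment works. Success rates may depend on a vast array of features even when the choice of treatment depends on only one.

Atan, Zame, Feng and van der Schaar [1] stress that different features predict the success of different treatments. Their algorithm, PONN-B, therefore screens the features action by action. It retains a feature for an action when that action's average reward varies enough with the feature.

Table 1 shows what can go wrong. There are two binary features and four equally common groups of patients. Treatment 1 is better in every group.

**Table 1.** Hypothetical success rates.

| $(x_1,x_2)$ | $(-,-)$ | $(-,+)$ | $(+,-)$ | $(+,+)$ |
|---|---|---|---|---|
| Treatment 1 | 18% | 36% | 51% | 33% |
| Treatment 2 | 12% | 34% | 44% | 2% |

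By the criterion of [1], only $x_1$ is relevant for Treatment 1, whose success rates given $x_1$ are 27% and 42%. Only $x_2$ is relevant for Treatment 2, whose rates given $x_2$ are 28% and 18%. Comparing these predictions gives the first group the worse treatment, even with unlimited data.

The cross-entropy objective of [1] makes the same mistake. Its minimizer assigns Treatment 1 the probabilities $h=(2/5,3/5,3/5,27/35)$. Indeed, these have additive log-odds, and the residuals $r_1-(r_1+r_2)h=(6,-6,-6,6)\%$ satisfy the first-order conditions.

Is this a defect of one screening rule, or is it the price of treating the actions separately at all? To find out, we let each action use *any* procedure to turn its own rewards into a score. Table 2 gives the answer.

**Table 2.** Best worst-case regret when one feature determines the best action. The last two rows are sharp up to powers of $\log\log n$.

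| Method | Regret |
|---|---|
| Direct search over policies | $O\big(\sqrt{(\log d)/n}\big)$ |
| Separate scores of any kind | $(\log n)^{-3/2}$ |
| Separate scores that shift with the rewards | $(\log n)^{-1}$ |

Three aspects of this answer deserve comment. First, the lower bounds cover every way of selecting features, fitting and tuning, provided each action sees only its own rewards. PONN-B trains its final scores jointly, so it is not formally in this class, but its screening step followed by regression is. Second, the regret does tend to zero, although the rewards themselves cannot be estimated consistently. The errors of different actions can be made to cancel. Third, the best scores are not estimates of rewards at all.

Section 2 discusses related work and Section 3 describes the data. Section 4 states the lower bounds. Section 5 presents the algorithm and Section 6 its pseudo-code. Section 7 considers many actions and Section 8 concludes. All proofs are deferred to the Appendix.

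## 2 Related Work

The closest work conceptually is that of Künzel, Sekhon, Bickel and Yu [2], who call separate regression the T-learner. They bound its error by the errors of its two regressions and argue that nothing better should be expected in general. Nie and Wager [3] and Kennedy [4] illustrate the bias caused by separate regularization and develop joint estimators. Qian and Murphy [5] and Beygelzimer and Langford [6] bound the regret of a policy by the error of the underlying regression. Fernández-Loría and Provost [7] emphasize that good decisions do not require good estimates. Direct policy search attains root-$n$ regret [8, 9].

Bounds that pass through regression error give nothing in our setting, where that error does not vanish. Nor do examples of failure rule out a cleverer base learner. We know of no earlier determination of the minimax regret of the whole class of separate methods.

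Our techniques have several sources. The lower bounds exploit the transitivity of scores, in the spirit of quantitative versions of Arrow's theorem [10]. The half-by-half induction behind Theorem 2 is modeled on Razborov's bound for submodular complexity measures [11]. The algorithm uses total variation denoising [12], and it uses rounding with a shared random offset, as in replicable learning [13]. Lemma 3 is a variant of an inequality of Kelman, Kindler, Lifshitz, Minzer and Safra [14]. It is proved by their method, which builds on work of Bourgain and Kalai.

## 3 Data

The feature space is $\mathcal X=\{-1,1\}^d$ and the actions are $1,\dots,k$, with $k\ge2$. We observe $n$ independent records $(X_j,A_j,R_j)$:

1. The features $X_j$ are uniform on $\mathcal X$.
2. The action $A_j$ is drawn from a logging policy $p_0(\cdot\mid X_j)$.
3. Only the reward $R_j=R_j(A_j)\in[0,1]$ is recorded.

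Write $r_a(x)=\mathbb E[R(a)\mid X=x]$.

**Assumption 1 (Overlap).** The logging policy is known and $p_0(a\mid x)\ge1/M$.

**Assumption 2 (Unconfoundedness).** Given $X$, the rewards $\{R(a)\}$ are independent of $A$.

**Assumption 3 (Simple decisions).** Some policy $\pi^*$ that depends on at most $s$ features satisfies $r_{\pi^*(x)}(x)=\max_a r_a(x)$ for all $x$.

Here $s\ge1$, the $s$ features are unknown, and the rewards are otherwise unrestricted. The *regret* of a learned policy $\hat\pi$ is
$$\mathbb E\big[\max_a r_a(X)-r_{\hat\pi(X)}(X)\big].$$
The expectation is over the data, the learner's randomness and a new instance $X$.

At most $d^sk^{2^s}$ policies depend on $s$ features. By Hoeffding's inequality, maximizing the inverse propensity estimate of value over them gives regret at most
$$M\sqrt{2\ln(2d^sk^{2^s})/n}.\tag{1}$$
This is our benchmark.

**Definition.** A *separate learner* computes a score $U_a:\mathcal X\to\mathbb R$ for each action and recommends the action with the highest score, breaking ties by lowest index. The score $U_a$ may depend on the features and actions of all records and on a shared random seed. The only rewards it may use are those recorded for action $a$.

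The learner is *equivariant* if adding a constant to all rewards recorded for $a$ adds that constant to $U_a$, whenever there is at least one such record.

Different actions may use different procedures. Least squares methods with a free intercept are equivariant. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Lower Bounds

In this section the logging policy is uniform and the rewards are noise-free, so $R(a)=r_a(X)$. Let $\varepsilon$ be the worst-case regret of a separate learner over such instances satisfying Assumption 3.

### 4.1 Arbitrary Scores

**Theorem 1.** *Let $n\ge2$ and $m=\lceil\log_2 2n\rceil\le d$. Every separate learner has, already for $s=1$,*
$$\varepsilon\ge\frac{c}{m^{3/2}\ln m}.$$

The bound is a product of two factors. Consider the half of the population that differs from a new patient in one given feature. Erasing an action's rewards on that half must rarely change how the action ranks for this patient, or the learner fails on an instance with $s=1$. Yet the $m$ such halves together often contain every record.

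We construct a random reward for which a shift of size $m^{-1/2}$ in all the records can be mimicked by independent fluctuations in the $m$ halves. The learner must respond to the shift. It must therefore respond to one of the fluctuations with probability about $1/m$.

### 4.2 Equivariant Scores and Retained Features

A second argument gives a stronger bound for equivariant learners. It also bounds the number of features that a score must use.

**Theorem 2.** *Let $b=2^s\le k$ and $m\ge1$. Suppose that either*

- *(a) $n\le b^m/2$ and $d\ge sm$; or*
- *(b) every score the learner produces depends on at most $b^m/4$ features, and $d\ge sm+b^{2m}$.*

*Then $\varepsilon\ge c/m^2$. If, in addition, the learner is equivariant and $n\ge k\ln 2k$, then $\varepsilon\ge c/(m\ln 2m)$.*

Part (b) places no upper limit on $n$. Even a learner that knows its own action's reward function exactly must retain exponentially many features.

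## 5 The Algorithm

The algorithm computes each score in three steps.

- **A.** It uses inverse propensities to estimate the low-order interactions in the reward, and finds a bounded function that matches them.
- **B.** It smooths and denoises this function, and retains the features that take part in a large interaction.
- **C.** It averages out the remaining features and smooths again.

The aim is to preserve order, so that a better action receives a higher score even when both scores are poor estimates.

### 5.1 Notation

Inner products and norms refer to the uniform distribution on $\mathcal X$. Let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. Write $f^{\le D}$ and $f^{>D}$ for the parts of $f$ with $|S|\le D$ and $|S|>D$. Let $x^i$ be $x$ with coordinate $i$ flipped, and put
$$\nabla_if(x)=f(x)-f(x^i),\qquad I(f)=\sum_i\mathbb E|\nabla_if(X)|.$$
The denoiser is
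$$\mathsf Vf=\arg\min_u\ \tfrac12\|u-f\|^2+\lambda I(u).$$

### 5.2 Two Smoothers

Fix $t\in(0,1/4]$. The *noise smoother* is $Pf(x)=\mathbb Ef(X')$, where $X'$ is obtained by flipping each coordinate of $x$ independently with probability $t$.

The *deletion smoother* averages $f$ over the coordinates in a random set $T$. This set contains each feature independently with probability $t$ and is shared by all actions.

Let $U_a$ and $U'_a$ be the scores computed with these two smoothers. They fail in different ways. The first may always be biased by about $st$. The second is biased only when $T$ hits one of the $s$ decisive features, but then the bias may be large.

The *basic learner* uses $U_a$. The *two-score learner* rounds $U_a$ and breaks the resulting ties with $U'_a$. Its score is
$$\lfloor U_a/\gamma+\xi\rfloor+U'_a/4,\qquad \gamma=\sqrt{st},\tag{2}$$
where $\xi$ is uniform on $[0,1]$ and shared by all actions.

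### 5.3 Guarantees

**Theorem 3.** *Let Assumptions 1–3 hold. Put $K=\exp(Ct^{-1}\ln^3(k/t))$ and suppose $n\ge KM^2\ln 2d$. Then:*

1. *The basic learner is equivariant and has regret at most $3kst$.*
2. *The two-score learner has regret at most $12k(st)^{3/2}$.*
3. *Every score of either learner depends on at most $K$ features.*

The second bound balances two errors. Rounding costs about $(st)^2/\gamma$ and breaking ties costs about $st\gamma$.

Take $t$ to be a large multiple of $(\ln\ln n)^3/\ln n$, so that $K\le n^{1/4}$ for large $n$. Theorems 1, 2(a) and 3 then give the main result.

**Corollary.** *Fix $k$ and $s$, let logging be uniform, and let $\log_2 2n\le d\le e^{\sqrt n}$. Let $\rho_n$ and $\rho_n^{\rm eq}$ be the minimax regrets of separate learners and of equivariant separate learners. For large $n$, up to constants depending only on $k$ and $s$,*
$$\frac1{(\ln n)^{3/2}\ln\ln n}\lesssim\rho_n\lesssim\frac{(\ln\ln n)^{9/2}}{(\ln n)^{3/2}},\qquad
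\frac1{\ln n\,\ln\ln n}\lesssim\rho_n^{\rm eq}\lesssim\frac{(\ln\ln n)^3}{\ln n}.$$

Similarly, Theorems 2(b) and 3 determine how many features an equivariant learner must retain to guarantee regret $\varepsilon$. For large $d$ and sufficiently large $n$, the number is $\exp(\varepsilon^{-1+o(1)})$.

## 6 Pseudo-code for the Algorithm

**Parameters.** Put $\lambda=t^4/(4k)$ and $\delta=c_0\lambda^5$, where $c_0$ is a small absolute constant. Let $D$ be the least power of two with $e^{-tD}\le\delta^2$. Put $\zeta=(\delta/N)^{1/2}$, where $N=N(D,\delta)$ is given by Lemma 3.

**Training phase**, for an action $a$ and a smoother $P$:

*Step A: Correct the bias.*

1. Let $\bar R$ be the mean of the rewards recorded for $a$, or $0$ if there are none.
2. For $|S|\le D$, compute
$$c_S=\frac1n\sum_j\frac{\mathbb I(A_j=a)}{p_0(a\mid X_j)}(R_j-\bar R)\chi_S(X_j).$$
3. Let $f:\mathcal X\to[-1,1]$ be the least-norm minimizer of $\max_{|S|\le D}|\hat f(S)-c_S|$.

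*Step B: Select the features.*

4. Set $v=\mathsf VPf$.
5. Let $J$ be the union of the sets $S$ with $|S|\le D$ and $|\hat v(S)|>\zeta$.

*Step C: Form the score.*

6. Return $\bar R+Pv_J$, where $v_J=\mathbb E[v(X)\mid X_J]$.

**Execution phase.** Recommend the action that maximizes $U_a(x)$, or the score (2) for the two-score learner.

As written, the training phase takes time exponential in $d$. Our results concern the amount of data required.

## 7 Extension: Many Actions

Atan et al. emphasize problems with many actions, and there the price is higher. Take $k=2^s$ and uniform logging. By (1), direct search needs a number of records polynomial in $k$, $1/\varepsilon$ and $\log d$.

By Theorem 2(a), a separate learner with regret below $c/m^2$ needs more than $k^m/2$ records whenever $d\ge sm$. When $d=sm$, this is half the size of the entire feature space. Thus separate learning needs $k^{\Omega(1/\sqrt\varepsilon)}$ records in high dimensions, and no fixed power of $k$ suffices for all accuracies.

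## 8 Conclusion

When decisions are simple but rewards are not, scoring each action separately turns a root-$n$ problem into one with a logarithmic rate. The exponent is $3/2$ in general and $1$ for equivariant scores. Faster rates require that the rewards of different actions be compared during training.

We have not determined the sharp dependence on $k$, or the exact number of features that non-equivariant scores must retain. Our upper bounds also use the uniform distribution of the features.

## Appendix

We start with five lemmas. The first two are standard, and we prove the other three.

**Lemma 1** (Efron–Stein; [15, Theorem 3.1]). *Let $H$ be a bounded function of independent random vectors $Y_1,\dots,Y_m$. If $H_l$ is any bounded function of them that does not depend on $Y_l$, then $\operatorname{Var}H\le\sum_l\mathbb E(H-H_l)^2$.*

**Lemma 2** (Bonami; [16, Chapter 9]). *If $g$ has degree at most $D$ on the uniform cube, then $\mathbb Eg^4\le9^D(\mathbb Eg^2)^2$.*

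Write $Q(g)=\sum_S\hat g(S)^4$.

**Lemma 3** (after [14]). *Let $D$ be a power of two and $0<\delta\le1/2$. There is $1\le N\le\exp\big(CD(\ln^22D+\ln(1/\delta))\big)$ such that, on a cube of any dimension,*
$$|\langle f,g\rangle|\le\delta\big(1+I(f)+\|g\|^2\big)+NQ(g)$$
*whenever $|f|\le1$ and $g$ has degree at most $D$.*

*Proof.* For $D=1$, note that $\sum_{|S|\le1}|\hat f(S)|\le1+I(f)$. The terms with $|\hat g(S)|\le\delta$ contribute at most $\delta(1+I(f))$. The others contribute at most $\delta^{-3}Q(g)$.

Now assume the claim for degree $D/2$, with $\delta'=\delta/(5D^2)$ and constant $N'$. Suppose first that the coordinates are split into two groups, and that every set $S=S_1\cup S_2$ occurring in $g$ has at most $D/2$ elements in each group.

Put $\alpha=\delta'/(3^DN')$ and $B=1+I(f)+\|g\|^2$. Call $S_1$ *heavy* if $\sum_{S_2}\hat g(S_1\cup S_2)^2>\alpha$, and define heavy $S_2$ symmetrically. Write $g=g_1+g_2+g_3$, where:

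- $g_1$ contains the terms with $S_1$ not heavy;
- $g_2$ contains the terms with $S_1$ heavy and $S_2$ not heavy;
- $g_3$ contains the terms with both heavy.

Fix the second group of coordinates, apply the induction hypothesis to the restrictions of $f$ and $g_1$, and average. Each Fourier coefficient of the restricted $g_1$ is a polynomial of degree at most $D/2$ in the fixed coordinates, with second moment at most $\alpha$. By Lemma 2,
$$|\langle f,g_1\rangle|\le\delta'B+N'3^D\alpha\|g\|^2\le2\delta'B.$$
The same bound holds for $g_2$, with the groups exchanged.

The function $g_3$ has at most $\|g\|^4/\alpha^2$ terms. The Cauchy–Schwarz and AM–GM inequalities give
$$|\langle f,g_3\rangle|\le\|g_3\|\le\|g\|\big(Q(g)/\alpha^2\big)^{1/4}\le\delta'B+\frac{Q(g)}{\delta'^3\alpha^2}.$$
Hence $|\langle f,g\rangle|\le5\delta'B+9^D\delta'^{-5}N'^2Q(g)$.

For general $g$, split the coordinates by fair coin tosses. A set with $|S|\le D$ has at most $D/2$ elements in each group with probability $p_S\ge\binom D{D/2}2^{-D}\ge1/D$. Keep the terms for which this happens and divide each by $p_S$. The resulting random polynomial has mean $g$, and its coefficients are at most $D$ times those of $g$ in absolute value. Averaging the bound above proves the claim with $N=9^DD^4\delta'^{-5}N'^2$.

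Finally,
$$\frac{\ln N}D\le\frac{\ln N'}{D/2}+\ln9+\frac{9\ln(1/\delta')}D.$$
There are $\log_2D$ levels, and every accuracy parameter that occurs is at least $\delta(5D^2)^{-\log_2D}$. Summing over the levels gives the stated bound on $N$. ∎

The next lemma records familiar properties of total variation denoising in the form we need.

**Lemma 4.** *The map $\mathsf V$ preserves means and commutes with adding constants. Moreover:*

- *(a) $\|\mathsf Vf-\mathsf Vg\|^2\le\langle f-g,\mathsf Vf-\mathsf Vg\rangle$.*
- *(b) If $f\le g+\kappa$ on a set $B$, then $\mathbb E[(\mathsf Vf-\mathsf Vg-\kappa)_+1_B]\le2\lambda I(1_B)$.*
- *(c) $\mathsf V$ preserves order. If $|f|\le1$, then $|\mathsf Vf|\le1$ and $I(\mathsf Vf)\le1/(2\lambda)$.*

*Proof.* Commutation with constants is clear. The optimality condition says that for every function $u$,
$$\langle f-\mathsf Vf,u\rangle=\lambda\sum_i\mathbb E[z_i^f\,\nabla_iu],$$
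where $z_i^f\in[-1,1]$ is a subgradient of $|\cdot|$ at $\nabla_i\mathsf Vf$. Taking $u=1$ shows that means are preserved.

Put $w=\mathsf Vf-\mathsf Vg$. Then $(z_i^f-z_i^g)\nabla_iw\ge0$ pointwise, and
$$\langle f-g-w,u\rangle=\lambda\sum_i\mathbb E[(z_i^f-z_i^g)\nabla_iu].$$
Taking $u=w$ gives (a).

For (b), we may assume $\kappa=0$. Take $u=1_{B\cap\{w>0\}}$. A pair $x,x^i$ inside $B$ contributes a nonnegative amount on the right, since $\nabla_iu$ is zero or has the sign of $\nabla_iw$. A pair outside $B$ contributes zero. A pair crossing the boundary contributes at least $-2$. Since $\langle f-g,u\rangle\le0$, this proves (b).

Order preservation is (b) with $B=\mathcal X$, and it implies $|\mathsf Vf|\le1$. Comparing the objective at $\mathsf Vf$ with its value at $0$ bounds $I(\mathsf Vf)$. ∎

Both smoothers are self-adjoint, preserve order and means, and fix constants. Both satisfy $P\chi_S=\mu_S\chi_S$ with $0\le\mu_S\le1$ and $\mathbb E\mu_S^2\le e^{-t|S|}$. Therefore, for any $g$ not depending on $T$,
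$$\mathbb E_T\|(Pg)^{>D}\|\le\delta\|g\|.\tag{3}$$
Put $\Phi=P\mathsf VP$.

**Lemma 5.** *Under the hypotheses of Theorem 3, the score $U$ computed for action $a$ with either smoother satisfies $\mathbb E\|U-\Phi r_a\|\le\lambda$.*

*Proof.* Let $f_0=r_a-\bar R$ and $v_0=\mathsf VPf_0$, so that $\Phi r_a=\bar R+Pv_0$.

With $W_j=\mathbb I(A_j=a)/p_0(a\mid X_j)$, the error $c_S-\hat f_0(S)$ equals
$$\Big[\frac1n\sum_jW_jR_j\chi_S(X_j)-\hat r_a(S)\Big]-\bar R\Big[\frac1n\sum_jW_j\chi_S(X_j)-\mathbb I(S=\emptyset)\Big].$$
By Hoeffding's inequality, all these brackets with $|S|\le D$ are at most $\zeta/4$ in absolute value, except with probability
$$4(d+1)^De^{-n\zeta^2/(32M^2)}\le\delta.$$
The last inequality holds because $D\le Ct^{-1}\ln(k/t)$ and, by Lemma 3, $\ln(1/\zeta)\le Ct^{-1}\ln^3(k/t)$.

The function $f_0$ is feasible in Step A. On the good event, therefore, all coefficients of $f-f_0$ of degree at most $D$ are at most $\zeta$ in absolute value. So $g=(P(f-f_0))^{\le D}$ has $\|g\|\le2$ and $Q(g)\le4\zeta^2$. Lemmas 3 and 4(c) bound both $|\langle g,v\rangle|$ and $|\langle g,v_0\rangle|$ by $C\delta/\lambda$. Lemma 4(a) then gives
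$$\|v-v_0\|^2\le C\delta/\lambda+2\|(P(f-f_0))^{>D}\|.$$
Off the good event the left side is at most $4$. By (3), $\mathbb E\|v-v_0\|^2\le C\delta/\lambda$.

It remains to bound the effect of discarding features. Let $q$ consist of the terms of $v$ with $|S|\le D$ and $|\hat v(S)|\le\zeta$. By Lemma 3, $\|q\|^2=\langle v,q\rangle\le C\delta/\lambda$.

We have $I(v_J)\le I(v)$ and $\|v\|^2=\|v_J\|^2+\|v-v_J\|^2$. Comparing the denoising objective at $v$ and at $v_J$ gives
$$\tfrac12\|v-v_J\|^2\le\langle Pf,v-v_J\rangle\le\|(Pf)^{>D}\|+\|q\|,$$
because every term of $v-v_J$ of degree at most $D$ occurs in $q$.

Altogether, $\mathbb E\|U-\Phi r_a\|^2\le\mathbb E\|v_J-v_0\|^2\le C\sqrt{\delta/\lambda}$. This is at most $\lambda^2$ when $c_0$ is small. ∎

In the two lower bounds, $x$ is the new instance and $\omega$ collects the logged features, the logged actions and the seed. Write $U_a(r)$ for the score of action $a$ at $x$ when its reward function is $r$. It depends on $r$ only through its values at the logged features. We say that one action *beats* another if its score is higher, or if the scores are equal and its index is lower. By Markov's inequality, in any admissible instance,
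$$\Pr(\text{the learner loses at least }\beta\text{ at }x)\le\varepsilon/\beta.\tag{4}$$

### Proof of Theorem 1

Put $h=1/(64\sqrt m)$ and $\eta=\varepsilon/h$. We must show that $\eta\ge c/(m\ln m)$, so we may assume $\eta\le1/2$.

*The random reward.* For nonempty $S\subseteq\{1,\dots,m\}$ and $w\in\{-1,1\}^S$, let $Z_{S,w}$ be independent standard normal variables, independent of $(\omega,x)$. Define
$$G(y)=\sum_S\sigma_SZ_{S,y_S},\qquad \sigma_S^{-2}=128\sqrt{m|S|}\binom m{|S|}.$$
Then $\operatorname{Var}G(y)=\frac1{128}\sum_{j\le m}(jm)^{-1/2}\le1/64$. Let $r_\theta$ be $\frac12+G+\theta$, clipped to $[0,1]$.

Let $\mathcal E$ be the event that $|G(x)|\le1/4$ and that no record agrees with $x$ on the first $m$ features. The two conditions are independent, so $\Pr(\mathcal E)\ge\frac34\cdot\frac12=\frac38$. On $\mathcal E$, for $0\le\theta\le3h$, the value $r_\theta(x)$ is unclipped and at least $1/4$.

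For $l\le m$, define the block
$$Y_l=\big(Z_{S,(x^l)_S}\big)_{S\ni l}.$$
The blocks are disjoint, and $Y_l$ affects $G(y)$ only when $y_l\ne x_l$. Let $\mathcal F$ be generated by $\omega$, $x$ and the variables $Z_{S,w}$ outside the blocks. Then $\mathcal E\in\mathcal F$. Given $\mathcal F$, the blocks are independent standard normal vectors.

Let $\theta$ be uniform on $[0,h]$, and let $\tau$ be a median of $U_1(r_\theta)$ given $\mathcal F$. Taking probabilities over $\theta$ alone, define
$$H=\Pr\nolimits_\theta\big(U_1(r_\theta)\ge\tau\big),\qquad F=\Pr\nolimits_\theta\big(U_1(r_{\theta+2h})\le\tau\big).$$
By the choice of $\tau$, $\mathbb E[H\mid\mathcal F]\ge1/2$.

*Step 1: the blocks can mimic a shift.* Let $\beta_S=\big(|S|\binom m{|S|}\big)^{-1}$. This Shapley weight is the probability that a random ordering of $\{1,\dots,m\}$ begins with the elements of $S$, with a specified element last among them. If $y$ differs from $x$ in the first $m$ features, then every ordering has exactly one first point of disagreement. Hence
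$$\sum_S\sum_{l\in S}\beta_S\,\mathbb I\big(y_S=(x^l)_S\big)=1.$$

Add $2h\beta_S/\sigma_S$ to every block variable $Z_{S,(x^l)_S}$. On $\mathcal E$, this adds exactly $2h$ to $G$ at every record. It therefore turns $U_1(r_\theta)$ into $U_1(r_{\theta+2h})$. The squared length of the translation is
$$4h^2\sum_S\frac{|S|\beta_S^2}{\sigma_S^2}=512h^2\sum_{j\le m}\sqrt{m/j}\le1024mh^2=\tfrac14.$$
By Pinsker's inequality, it changes the law of the blocks by at most $1/4$ in total variation. So on $\mathcal E$ we have $\mathbb E[F\mid\mathcal F]\ge\frac12-\frac14=\frac14$. Since $F\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\mathbb E[FH\mid\mathcal F]\ge\tfrac18-\tfrac12\sqrt{\operatorname{Var}(H\mid\mathcal F)}\quad\text{on }\mathcal E.\tag{5}$$

*Step 2: the learner must notice the shift.* The product $FH$ is at most the probability that $U_1(r_{\theta+2h})\le U_1(r_{\theta'})$, for independent uniform $\theta,\theta'\in[0,h]$. When this happens, one of two mistakes occurs:

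- action 1 with reward $r_{\theta'}$ beats action 2 with reward $r_{3h/2}$; or
- action 2 with reward $r_{3h/2}$ beats action 1 with reward $r_{\theta+2h}$.

Give all other actions reward $0$. In both instances a constant policy is optimal, and on $\mathcal E$ the mistake costs at least $h/2$. By (4),
$$\mathbb E[FH1_{\mathcal E}]\le4\eta.\tag{6}$$

*Step 3: the learner must ignore each block.* Put $r^{(l)}_\theta(y)=r_\theta(y)\,\mathbb I(y_l=x_l)$ and
$$H_l=\Pr\nolimits_\theta\big(U_2(r_\theta^{(l)})\ge\tau\big).$$
Then $H_l$ does not depend on $Y_l$.

Compare action 1 with reward $r_\theta$ and action 2 with reward $r^{(l)}_{\theta'}$. Call $(\theta,\theta')$ *inverted* if the action with the smaller shift beats the other. Let $\iota_l$ be the fraction of inverted pairs in $[0,h]^2$.

Fix $G$, $\theta$, $\theta'$ and one of the two values of $x_l$, and give the other actions reward $0$. This instance has an optimal policy that depends only on feature $l$. On $\mathcal E$, an inversion costs at least $|\theta-\theta'|$. Apply (4) for both values of $x_l$. Since $|\theta-\theta'|/h$ has density at most $2$,
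$$\mathbb E[\iota_l1_{\mathcal E}]\le2\int_0^1\min(1,2\eta/u)\,du\le4\eta\ln(e/\eta).$$

Let $p$ be the fraction of shifts $\theta$ with $U_1(r_\theta)\ge\tau>U_2(r^{(l)}_\theta)$. If $\theta$ and $\theta'$ are both of this kind, then action 1 beats action 2, so half of these pairs are inverted. Let $q$ be the fraction with $U_2(r^{(l)}_\theta)\ge\tau>U_1(r_\theta)$. Half of the pairs of this second kind are inverted too. Thus
$$(H-H_l)^2=(p-q)^2\le p^2+q^2\le2\iota_l.$$
Lemma 1, applied conditionally on $\mathcal F$, now gives
$$\mathbb E[\operatorname{Var}(H\mid\mathcal F)1_{\mathcal E}]\le8m\eta\ln(e/\eta).\tag{7}$$

Integrating (5) over $\mathcal E$ and using (6) and (7), we obtain
$$\tfrac3{64}\le4\eta+\sqrt{2m\eta\ln(e/\eta)}.$$
Hence $\eta\ge c/(m\ln m)$. ∎

### Proof of Theorem 2

Divide the first $sm$ features into blocks $z_1,\dots,z_m$, each taking $b$ values. Call $z=(z_1,\dots,z_m)$ the *address*. Define the random reward
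$$f(y)=\tfrac12+\tfrac18\phi_{z(y)}(y),$$
where the functions $\phi_z$ are independent and identically distributed. In case (a), $\phi_z$ is a uniform constant sign. In case (b), it is a uniformly chosen one of the last $d-sm$ coordinates.

Consider the test that guesses $f(x)=5/8$ exactly when action 1 with reward $f$ beats action 2 with constant reward $1/2$.

*The test errs with probability at least $1/8$.* In case (a), the address of $x$ is absent from the data with probability at least $1/2$. The guess is then independent of $f(x)$.

In case (b), the chosen coordinates are all distinct with probability at least $1/2$. The two scores together read at most $b^m/2$ features. For at least half of the addresses, they therefore do not read the coordinate that determines $f(x)$.

Both arguments remain valid conditionally on the logged actions.

*One comparison.* Divide the $b$ block values into two groups of size $b/2\le k-1$. Within each group, assign distinct actions $a(v)\ge2$ to the values $v$.

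Fix $j$ and $r:\mathcal X\to\{3/8,5/8\}$. Let $r^v$ equal $r$ where $z_j=v$ and $1/8$ elsewhere. Fix distinct shifts $\theta,\theta'\in[-1/16,1/16]$. For each group, consider the instance in which action 1 has reward $r+\theta$, each $a(v)$ has reward $r^v+\theta'$, and the other actions have reward $0$.

This instance has an optimal policy that depends only on $z_j$. Where $z_j=v$, actions $1$ and $a(v)$ earn at least $5/16$ and all others earn at most $3/16$. Applying (4) to both groups, with $v=z_j(x)$, gives
$$\Pr\big(\text{of actions }1\text{ and }a(v),\text{ the one with the smaller shift beats the other}\big)\le\frac{2\varepsilon}{|\theta-\theta'|}.\tag{8}$$

*A chain of comparisons.* Let $f_j$ be $f$ with blocks $j+1,\dots,m$ frozen at their values in $x$. Thus $f_m=f$ and $f_0(x)=f(x)$, and $f_0$ depends on at most one feature. Each $f_j$ is independent of $(\omega,x)$, because the $\phi_z$ are independent and identically distributed.

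For $v=z_j(x)$ we have $f_j^v=f_{j-1}^v$. So (8) links action 1 with reward $f_{j-1}$ to action $a(v)$ with reward $f_j^v$, and links the latter to action 1 with reward $f_j$. This gives a chain of $2m$ comparisons from $f_0$ to $f$.

Let the shifts along the chain run from $-1/16$ to $0$ in steps of $1/(32m)$. Then do the same from $1/16$ to $0$. By (8) and transitivity,
$$U_1(f_0-\tfrac1{16})\le U_1(f)\le U_1(f_0+\tfrac1{16})\tag{9}$$
except with probability $256m^2\varepsilon$.

By (4), each of the rewards $f_0\pm1/16$ is ranked wrongly against the constant $1/2$ with probability at most $16\varepsilon$. If neither is ranked wrongly and (9) holds, the test is correct. Hence $1/8\le256m^2\varepsilon+32\varepsilon$, which proves the first claim.

*Equivariant learners.* Restrict to the event that every action is logged, which has probability at least $1/2$. Consider the two unshifted scores in one link of the chain. For $0<u\le1/16$, apply (8) with $\theta=0$ and $\theta'=\pm u$. By equivariance, the scores differ by more than $u$ with probability at most $4\varepsilon/u$.

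Their absolute difference, truncated at $1/16$, therefore has expectation at most $4\varepsilon\ln(e/\varepsilon)$. Sum over the $2m$ links and apply Markov's inequality. This shows that $|U_1(f)-U_1(f_0)|\ge1/16$ with probability at most $128m\varepsilon\ln(e/\varepsilon)$. Otherwise (9) holds, again by equivariance. Hence
$$\tfrac1{16}\le128m\varepsilon\ln(e/\varepsilon)+32\varepsilon,$$
which gives $\varepsilon\ge c/(m\ln2m)$. ∎

### Proof of Theorem 3

Shifting the recorded rewards shifts $\bar R$ and leaves every $c_S$ unchanged, so the basic learner is equivariant. By Parseval's identity, $|J|\le D/\zeta^2\le K/2$. Neither smoother introduces dependence on new features. This proves the third claim.

For the regret, put $\kappa=st$. We may assume $\kappa\le1$. Let $r^*=\max_ar_a$, $\Delta_a=r^*-r_a$ and $B_a=\{\pi^*=a\}$.

Suppose the smoother satisfies $P1_{\mathcal X\setminus B_a}\le\ell$ on $B_a$ for every $a$. The noise smoother does so with $\ell=\kappa$. The deletion smoother does so with $\ell=0$ when $T$ misses the features used by $\pi^*$. In Steps 1 and 2, $U_a$ denotes the score computed with such a smoother.

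*Step 1: the best action scores almost as highly as $r^*$ would.* On $B_a$ we have $Pr^*\le Pr_a+\ell$. By Lemma 4,
$$0\le\mathsf VPr^*-\mathsf VPr_a\le\ell+1_{\mathcal X\setminus B_a}+e_a,$$
where $e_a\ge0$ and $\mathbb E_Xe_a\le2\lambda I(1_{B_a})\le2\lambda s$. Applying $P$ gives $\Phi r^*-\Phi r_a\le2\ell+Pe_a$ on $B_a$.

Define
$$\Gamma_a(x)=U_{\pi^*(x)}(x)-U_a(x),\qquad E=\sum_{a}\big(Pe_a+|U_a-\Phi r_a|\big).$$
Then everywhere
$$0\le\Phi r^*-\Phi r_a\le\Gamma_a+2\ell+E.\tag{10}$$
By Lemma 5, $\mathbb EE\le2k\lambda s+k\lambda\le\kappa^4$. For the deletion smoother, this expectation and those derived from it are restricted to the event that $T$ misses the features of $\pi^*$.

*Step 2: an action with a high score is rarely much worse than the best.* For $\theta\ge0$, put $w=\Delta_a\,\mathbb I(\Gamma_a\le\theta)$. We use, in turn, preservation of means, Lemma 4(a) with self-adjointness of $P$, preservation of order, and (10):
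$$
\begin{aligned}
(\mathbb E_Xw)^2&\le\|\mathsf VP(r_a+w)-\mathsf VPr_a\|^2\\
&\le\langle w,\Phi(r_a+w)-\Phi r_a\rangle\\
&\le\langle w,\Phi r^*-\Phi r_a\rangle\\
&\le(\theta+2\ell)\,\mathbb E_Xw+\mathbb E_XE.
\end{aligned}
$$
Thus $\mathbb E_Xw\le\theta+2\ell+\sqrt{\mathbb E_XE}$. Taking expectations gives
$$\mathbb E[\Delta_a\,\mathbb I(\Gamma_a\le\theta)]\le\theta+2\ell+\kappa^2.\tag{11}$$

*Step 3: the basic learner.* It chooses $a$ only where $\Gamma_a\le0$. Summing (11) over $a$, with $\theta=0$ and $\ell=\kappa$, bounds its regret by $3k\kappa$.

*Step 4: the two-score learner.* Let $\Gamma_a$ refer to the noise smoother and $\Gamma'_a$ to the deletion smoother. Since $U'_a\in[-1,2]$, the score (2) compares the rounded values first and uses $U'_a$ only to break ties. If $a\ne\pi^*(x)$ is chosen, one of three things happens.

1. The rounded score of $a$ exceeds that of $\pi^*(x)$. This requires $\Gamma_a<0$, and by (10) its probability over $\xi$ is at most $(2\kappa+E)/\gamma$. By (11), it contributes at most $(6\kappa^2+\kappa^4)/\gamma\le7\kappa^{3/2}$ to the regret.
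2. The rounded scores tie and $T$ hits a feature used by $\pi^*$. A tie implies $\Gamma_a\le\gamma$. The hit has probability at most $\kappa$ and is independent of $\Gamma_a$ and $x$. By (11), the contribution is at most $\kappa(\gamma+3\kappa)\le4\kappa^{3/2}$.
3. The rounded scores tie and $T$ misses those features. Then $\Gamma'_a\le0$, so (11) with $\ell=0$ bounds the contribution by $\kappa^2$.

Summing over the three cases and the $k$ actions gives $12k\kappa^{3/2}$. ∎
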